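\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tw}{\widetilde{w}}

\begin{document}
\title{On the Escape Times and the Selected Minima of\\ $K$-step Averaging Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $K$-step averaging SGD (K-AVG, or Local SGD), $P$ learners take $K$ independent steps between averages. On a nonconvex objective they can fall into different minima, and convergence bounds do not say what happens then. We determine how long K-AVG stays in a local minimum and which minimum it selects, for isotropic Gaussian gradient noise and stepsize $\gamma\to0$ with $\gamma K\to\tau$. The answer has a phase transition. For small $\tau$ the escape exponents are exactly those of synchronous SGD. For large $\tau$ and any $P\ge2$, every barrier with a nondegenerate saddle is strictly lower, while the cost of small fluctuations is unchanged. For an isolated well of depth $H$ and curvature $\lambda$ on flat ground, the barrier falls from $PH$ to order $H(1+P/\sqrt{1+\lambda\tau})$. The delay also changes the solution. If the objective is $F_0-D$, where $F_0$ is strongly convex and $D$ consists of narrow wells, synchronous SGD settles at the global minimum, whereas K-AVG settles in the well that minimizes $F_0-D/P$.
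\end{abstract}

\section{Introduction}

A standard way to save communication in distributed training is to let each of $P$ learners run $K$ steps of stochastic gradient descent (SGD) before their parameters are averaged. \citet{zhou} call this method K-AVG, and the case $K=1$ is synchronous SGD. Besides proving a convergence bound for nonconvex objectives, they argued that the delay can improve the optimization itself. Their intuition was that nonconvex problems are special because the learners can be drawn to different minima. Their evidence was a comparison of upper bounds on the gradient norm, together with experiments in which test accuracy peaks at an intermediate $K$. \citet{zhang} raised the same issue, and \citet{lin} later reported that the delay leads to flatter minima.

Later theory has not settled whether this intuition is right. The convergence bounds have been sharpened a great deal \citep{stich,yu,woodworth,glasgow,patel}, but they count disagreement between learners as an error, and a bound on the gradient norm cannot tell one minimum from another. The closest work to ours is \citet{gu}. They show that the delay strengthens a drift towards flatter points along a single manifold of minimizers. \citet{dimlioglu} relate the disagreement to sharp directions. To our knowledge, neither the rate at which K-AVG moves between basins nor its long-run distribution over them has been determined.

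For one learner these questions are answered by large deviations theory. See \citet{fw} for diffusions, \citet{kifer} for discrete time, and \citet{azizian24,azizian25} for SGD. Under isotropic noise only the values of the objective enter the exponents, so an exponential preference for flat minima is usually explained by noise that depends on the curvature \citep{xie}. Replicas tied together by an attractive potential are known to favor wide minima \citep{baldassi}. Coupled bistable diffusions stop crossing their barrier together when the coupling is weak \citep{berglund}, which is the nearest analogue of our phase transition. Both of these systems have an explicit energy function. K-AVG comes with none, since averaging is an irreversible jump that may raise the loss.

We develop the large deviations theory of K-AVG and identify the following mechanism. Synchronous SGD crosses a barrier most cheaply when the noise of all $P$ learners pushes it uphill. With a delay it can be cheaper for a few learners to cross, travel some distance, and pull the average after them. We prove that this never helps when $\gamma K$ is small, and that it helps at every nondegenerate barrier when $\gamma K$ is large. We find the size of the gain for an isolated well, up to constants that do not depend on the dimension. For narrow wells we obtain an exact selection rule: their depths are divided by $P$. Synchronous SGD does not reproduce this bias at any fixed batch size in the small-stepsize limit. Finally, an intermediate delay can beat both short and long ones by an arbitrary factor in the exponent.

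Section 2 gives the assumptions and notation. Section 3 states the results and Section 4 illustrates them. Section 5 concludes, and Section 6 contains the longer proofs.

\section{Preliminaries and notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. The parameters are:
\begin{itemize}
\item $P$, the number of learners, and $B$, the batch size of each;
\item $\gamma$, the stepsize, and $K$, the number of steps in a round;
\item $\eps=\gamma\sigma^2/(2B)$, the temperature of one learner, with $\sigma$ as below;
\item $\tau\in(0,\infty)$, the length of a round in gradient flow time.
\end{itemize}
Throughout, $\gamma\to0$ and $\gamma K\to\tau$, with $P$, $B$, $\sigma$ and the objective $F:\RR^d\to\RR$ fixed. Any other limit is taken afterwards.

\begin{assumption}
$F\in C^3$, $\|\nabla^2F\|\le L$ and $\|\nabla^3F\|\le Q$.
\end{assumption}

\begin{assumption}\label{a:diss}
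$F$ has finitely many critical points, and $\langle\nabla F(w),w\rangle\ge\alpha\|w\|^2-\beta$ for some $\alpha,\beta>0$.
\end{assumption}
The inequality makes $F$ coercive and keeps the iterates from drifting to infinity.

\begin{assumption}
$\nabla F(w;\xi)=\nabla F(w)+\sigma\xi$, where $\sigma>0$ and $\xi\sim N(0,I_d)$.
\end{assumption}
This noise is the same at every point. Any preference for flat minima is therefore caused by the delay.

Let $\phi_t$ be the flow of $\dot x=-\nabla F(x)$. An absolutely continuous path $x:[0,t]\to\RR^d$ has \emph{control} $u=\dot x+\nabla F(x)$ and \emph{cost} $I(x)=\frac14\int_0^t\|u\|^2$. If $\check x$ is the time reversal of $x$, expanding the square gives
\begin{equation}\label{eq:rev}
I(x)=F(x(t))-F(x(0))+I(\check x).
\end{equation}
Let $S_t(y,y')$ be the least cost of going from $y$ to $y'$ in time $t$. Waiting at a critical point $p$ is free, so $S_t(p,y)$ decreases to a limit $W(p,y)$ as $t\to\infty$. If $\|\nabla F\|\le G$ on the segment $[y,y']$, crossing it at speed $G$ shows that
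\begin{equation}\label{eq:lip}
W(p,y')\le W(p,y)+G\|y'-y\|.
\end{equation}

The letter $a$ denotes a local minimum with positive definite Hessian whose basin $\cB=\{w:\phi_t(w)\to a\}$ is not all of $\RR^d$. Let $s$ minimize $F$ on $\partial\cB$. Since $\partial\cB$ is invariant under the flow, $s$ is a critical point. The \emph{depth} of $a$ is $H=F(s)-F(a)>0$. By \eqref{eq:rev} and \eqref{eq:lip}, with reversed flow lines as optimal paths,
\begin{equation}\label{eq:W}
W(a,y)=F(y)-F(a)\ \text{ on }\overline\cB,\qquad W(a,y)\ge H\ \text{ outside }\cB.
\end{equation}

\section{Main results}

We study the following algorithm.

\begin{quote}
\textbf{Algorithm 1 (K-AVG).} In round $n=0,1,\dots$, each learner $j$ sets $w^j_0=\tw_n$ and uses fresh samples to compute
\[
w^j_{k+1}=w^j_k-\frac{\gamma}{B}\sum_{b=1}^B\nabla F(w^j_k;\xi^j_{n,k,b}),\qquad k=0,\dots,K-1.
\]
The round ends with $\tw_{n+1}=\frac1P\sum_{j=1}^Pw^j_K$.
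\end{quote}

\subsection{Escape times and long-run distribution of K-AVG}

Define the cost of one round and the cost of any number of rounds by
\begin{align*}
J(y,y')&=\min\Big\{\sum_{j=1}^PS_\tau(y,z_j):\ \frac1P\sum_{j=1}^Pz_j=y'\Big\},\\
U(y,y')&=\inf\Big\{\sum_{n=0}^{m-1}J(y_n,y_{n+1}):\ m\ge1,\ y_0=y,\ y_m=y'\Big\}.
\end{align*}
A \emph{plan} assigns a path to each learner in each round, starting from the average of the previous endpoints. Thus $U$ is the infimum of the total cost over plans. For an open set $\cD\ni a$ let $V(\cD)=\inf_{y\notin\cD}U(a,y)$. The \emph{barrier} of $a$ is
\[
V(\tau,P)=V(\cB).
\]
For a critical point $p$, let $\cT(p)$ be the least weight of a spanning tree on the critical points with all edges directed towards the root $p$. An edge $q\to q'$ weighs $U(q,q')$.

\begin{theorem}[Escape time and invariant law]\label{t:ldp}\
\begin{enumerate}
\item[(i)] Let $a\in\cD\subset\cB$, where $\cD$ is the interior of its closure. Start at $\tw_0=a$ and let $T$ be the first $n$ with $\tw_n\notin\cD$. Then $\eps\log T\to V(\cD)$ in probability.
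\item[(ii)] For small $\gamma$ the chain $(\tw_n)$ has a unique invariant law $\pi_\gamma$. As $\gamma\to0$ it concentrates on the minimizers of $\cT$. For the ball $\cN_p$ of radius $r$ around a critical point $p$,
\[
\lim_{r\to0}\limsup_{\gamma\to0}\big|\eps\log\pi_\gamma(\cN_p)+\cT(p)-\min\cT\big|=0.
\]
\item[(iii)] If $P=1$, the barrier is $H$ and $\cT-F$ is constant.
\end{enumerate}
\end{theorem}

The proof, in Section \ref{p:ldp}, follows the method of \citet{fw} and \citet{kifer}. Since $\eps\log K\to0$, the exponent in (i) is the same whether we count rounds, steps or samples.

Part (iii) supplies our baseline. Synchronous SGD with $P$ learners is one learner at temperature $\eps/P$. Inspected every $K$ steps, it has escape exponent $PH$ on the scale $1/\eps$, and it concentrates on the global minimizers of $F$. The remaining theorems show how K-AVG departs from this.

\subsection{A long delay lowers every barrier}

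For $0<h\le H$ let $\cD_h=\{w\in\cB:F(w)<F(a)+h\}$.

\begin{theorem}[Phase transition]\label{t:phase}
We always have $V(\tau,P)\le PH$. Moreover:
\begin{enumerate}
\item[(i)] There is $\tau_0>0$, depending only on $F$, such that for all $\tau\le\tau_0$ and all $P$, $V(\tau,P)=PH$ and $\pi_\gamma$ concentrates on the global minimizers of $F$.
\item[(ii)] If $Q\sqrt{2Lh}\,\tau^2e^{2L\tau}\le1$, then $V(\cD_h)=Ph$ for all $P$. If this condition holds at $h=H$, then $V(\tau,P)=PH$.
\item[(iii)] With $\Lambda=L\|s-a\|^2/H$,
\[
\limsup_{\tau\to\infty}V(\tau,P)\le H\Big(P-\frac12\Big\lfloor\frac{P}{1+\Lambda}\Big\rfloor\Big).
\]
If $\nabla^2F(s)$ is invertible, there are $\tau_1<\infty$ and $\theta>0$ such that
\[
V(\tau,P)\le(1-\theta)PH\qquad\text{for all }\tau\ge\tau_1\text{ and all }P\ge2.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{p:phase}. The barrier is exactly constant on an interval of delays and is strictly smaller for long delays. No expansion in powers of $\gamma K$ can detect this effect.

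The theorem compares the algorithms at the same stepsize, batch size and number of learners. For a basin as in Theorem \ref{t:ldp}(i), take a budget of $e^{b/\eps}$ samples with $V(\tau,P)<b<PH$. With probability tending to one, K-AVG leaves the basin within this budget and synchronous SGD does not. This is not the effect of a higher temperature. By (ii), at every $\tau$ a sufficiently small rise in the loss has the same exponent as under synchronous SGD.

\subsection{How the barrier scales with $P$ and $K$}

Consider a well of curvature $\lambda>0$ and radius about $\rho>0$, on ground of slope $g\ge0$. Put $\omega=\rho\sqrt{\lambda/\tau}$, and let $\kappa\ge1$ be a shape constant. We assume:
\begin{enumerate}
\item[(S1)] $\langle\nabla F(w),w-a\rangle\ge\lambda\|w-a\|^2$ if $\|w-a\|\le\rho$, and $\|\nabla F(w)\|\le\kappa\lambda\|w-a\|$ if $\|w-a\|\le\kappa\rho$.
\item[(S2)] $\langle\nabla F(w),w-a\rangle\ge-(g+\omega)\|w-a\|$ if $\|w-a\|\ge\kappa\rho$.
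\item[(S3)] There are a unit vector $e$ and $0<\zeta\le\kappa\rho$ such that $a+\zeta e\notin\cB$, and $\|\nabla F(a+te)+ge\|\le\omega$ for $\kappa\rho\le t\le\kappa\rho+(g+\omega)\tau$.
\end{enumerate}
Up to the tolerance $\omega$, (S2) says that the ground nowhere falls away faster than $g$, and (S3) says that it falls at this rate along one ray.

\begin{theorem}[Scaling law]\label{t:scale}
Under (S1)--(S3) there is $C_\kappa$, depending only on $\kappa$, such that for all $P$
\[
C_\kappa^{-1}HP_{\rm eff}\le V(\tau,P)\le C_\kappa HP_{\rm eff},\qquad
P_{\rm eff}=1+\frac{P}{1+\sqrt{\lambda\tau}+g\tau/\rho}.
\]
\end{theorem}

The proof is in Section \ref{p:scale}. For escape from this well, K-AVG acts like synchronous SGD with about $P_{\rm eff}$ learners. Curvature now enters the exponent, although the noise is isotropic. To keep the barrier of order $H$ as $P$ grows, $\gamma K$ must be at least of order $\min\{P^2/\lambda,\,P\rho/g\}$, and this suffices. The stepsize condition of \citet{zhou} forces $L\gamma K\le1$, so the large gains lie beyond the range of their bound.

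\subsection{K-AVG divides the depth of sharp minima by $P$}

Let $d\ge2$. Let $F_0$ be strongly convex and satisfy Assumption 1, with minimizer $a_0$. Take distinct centers $a_1,\dots,a_M$ different from $a_0$, and set
\begin{equation}\label{eq:wells}
F=F_0-D,\qquad D(w)=\sum_{i=1}^M\psi_i\Big(\frac{w-a_i}{\delta}\Big).
\end{equation}
Each $\psi_i\ge0$ is $C^3$, has compact support and has convex superlevel sets. Its only critical point in $\{\psi_i>0\}$ is a nondegenerate maximum at $0$, of height $H_i$. We assume that the number of critical points of $F$ stays bounded as $\delta\to0$. For small $\delta$, $F$ has a local minimum $\hat a_i=a_i+O(\delta^2)$. Put $\hat a_0=a_0$ and $H_0=0$.

\begin{theorem}[Selection rule]\label{t:select}
Fix any $\tau>0$ and $P\ge1$. As $\delta\to0$, the barrier of $\hat a_i$ tends to $H_i$ for each $i\ge1$. Suppose that
\[
E_i=F_0(a_i)-\frac{H_i}{P},\qquad i=0,\dots,M,
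\]
has a unique minimizer $i^*$. Then for every sufficiently small $\delta$, $\pi_\gamma$ converges weakly to the point mass at $\hat a_{i^*}$.
\end{theorem}

The proof is in Section \ref{p:select}. Synchronous SGD minimizes $F_0(a_i)-H_i$ for every $P$. The difference comes from an asymmetry. Climbing the convex background to reach a well costs $P$ times as much as for one learner. Leaving the well needs only one learner, who then drags the average out.

For large $P$, K-AVG therefore ignores all the narrow wells, including one that holds the global minimum. This helps if those wells are artifacts of overfitting, and it hurts if they are the desired solutions.

\subsection{The optimal delay can be intermediate}

\begin{theorem}[Interior optimum and tunneling]\label{t:opt}\
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is an objective on $\RR$ with a local minimum such that $V(1,P)\le\eta P$ for all large $P$, while $V(\tau,P)\ge P/28$ for all sufficiently small and all sufficiently large $\tau$.
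\item[(ii)] Let $d\ge2$. For any $F$, $a$ and $0<h<H$ there is a smooth diffeomorphism $\Psi$ fixing $a$ such that, for $F\circ\Psi$, the depth of $a$ is still $H$ but $V(\tau,2)\le h$ for all large $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use two steep walls joined by a gentle terrace. For $0<\delta<1/4$ choose $F$ satisfying our assumptions, with a nondegenerate minimum at $0$, a nondegenerate maximum at $s=1+\delta$, and basin $\cB=(-\infty,s)$, such that
\begin{gather*}
F(0)=0,\quad F(\delta)=1,\quad F'=\delta\text{ on }[\delta,1],\quad F(s)=F(1)+1,\\
|F'|\le2/\delta\text{ on }[0,s],\quad |F'|\le1\text{ on }[s,3],\quad F'\ge1\text{ on }[3,\infty).
\end{gather*}
For small $\tau$ we have $V=PH\ge2P$ by Theorem \ref{t:phase}.

Let $\tau=1$. Crossing either wall at speed $1/\delta$ costs at most $9/4$. So in one round a learner can go from $0$ to any point of $[\delta,1]$, or from $1$ to any point of $[s,2]$, at a cost bounded by an absolute constant. Put $n=\lceil\delta P\rceil$. Sending $n$ learners from $0$ to $\delta P/n$ moves the average to $\delta$. All learners then move to $1$ at constant speed over $\lceil1/\delta\rceil$ rounds, at total cost at most $2\delta P$. In the last round $n$ learners go to $1+\delta P/n$, and the others stay at $1$ at cost $\delta^2/4$ each. The average is now $s$. Hence $V(1,P)\le C(1+\delta P)$ with $C$ absolute, and we take $\delta$ small.

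For large $\tau$, choose $z_1\in(0,\delta)$ and $z_2\in(1,s)$ with $F(z_1)=1/2$ and $F(z_2)=F(1)+1/2$. Consider a path of duration $\tau$ from a point at most $1/2$ to a point $y>1/4$. If it leaves $(z_1,z_2)$, it climbs at least half of a wall, so $I\ge1/2$. Otherwise $F'\ge\nu>0$ along it, for a constant $\nu$, and $I\ge\nu^2\tau/4-1\ge1/2$ for large $\tau$. Also $I\ge y-3$, so $y\le7I$. Thus every path starting at or below $1/2$ has an endpoint $y\le1/4+7I$. Summing over learners, the first round that ends above $1/2$ costs at least $P/28$.

(ii) The depth is the supremum of those $h'$ for which the component of $a$ in $\{F<F(a)+h'\}$ contains no other critical point. It is therefore unchanged by $\Psi$. Pick $y\in\cD_h\setminus\{a\}$. Since $d\ge2$, some diffeomorphism equal to the identity outside a compact set fixes $a$ and $s$ and sends $2s-a$ to $y$. For $F\circ\Psi$, the point $2s-a$ lies in the basin of $a$, and $W(a,2s-a)<h$ by \eqref{eq:W}. One learner goes there and the other waits at $a$. Their average is the critical point $s$, which is outside the basin.
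\end{proof}

In (i), a very long round gives the learners time to slide back off the terrace, so earlier progress is lost. Part (ii) shows that two learners can face a far lower barrier than a single learner with the same stepsize and batch size.

\section{Examples}

Let $\psi(z)=(1-\|z\|^2)_+^4$. In both examples the critical points lie on finitely many lines, where they solve polynomial equations of fixed degree, so their number is bounded.

For Theorem \ref{t:scale}, take $F(w)=\frac\mu2\|w\|^2-gw_1-\psi(w/\delta)$, with $g>0$ and $g\delta$ below a small absolute constant. For any given $\tau$, (S1)--(S3) hold once $\mu>0$ is small enough, with $\lambda=\delta^{-2}$, $\rho=\delta/4$, $\kappa=10$ and $e$ the first coordinate vector. The barrier is of order
\[
1+\frac{P\delta}{\delta+\sqrt\tau+g\tau}.
\]

For Theorem \ref{t:select}, take $F_0=\frac12\|w\|^2$ and $\psi_i=H_i\psi$, with $F_0(a_1)=1$, $H_1=9$, $F_0(a_2)=3$ and $H_2=14$. The losses at $\hat a_0,\hat a_1,\hat a_2$ are close to $0,-8,-11$. Synchronous SGD always selects $\hat a_2$. For small $\delta$, K-AVG selects $\hat a_2$ when $P\le2$, $\hat a_1$ when $3\le P\le8$, and the flat minimum $\hat a_0$ when $P\ge10$.

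\section{Conclusion}

The intuition that K-AVG behaves differently on nonconvex problems because its learners can part ways is correct, once $\gamma K$ is large enough. The delay then lowers barriers without changing the cost of small fluctuations, and it discounts narrow wells by the number of learners. Our results concern exponents in the small-stepsize limit under isotropic Gaussian noise. They do not give prefactors, they do not cover $\gamma K\to\infty$ jointly with $\gamma\to0$, and we have not tested them on neural networks.

\section{Proofs}

\subsection{Proof of Theorem \ref{t:ldp}}\label{p:ldp}

\begin{lemma}\label{l:basic}
Fix $\tau$ and $P$.
\begin{enumerate}
\item[(a)] $J$ and $U$ are continuous, $J(y,\phi_\tau y)=0$, and $J(y,y')\ge c\|y'-\phi_\tau y\|^2$ for some $c>0$.
\item[(b)] The averages in plans of bounded cost that start in a bounded set are uniformly bounded.
\item[(c)] Let $\cK$ be compact and free of critical points. The least cost of an $m$-round plan whose averages all lie in $\cK$ tends to infinity with $m$.
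\item[(d)] Let $\cK$ be compact and $A\subset(\RR^d)^m$. Put $J_A(y_0)=\inf_{(y_1,\dots,y_m)\in A}\sum_{n<m}J(y_n,y_{n+1})$. Uniformly over $\tw_0\in\cK$, the probability that $(\tw_1,\dots,\tw_m)\in A$ is at most $\exp(-(\inf_\cK J_A-o(1))/\eps)$ if $A$ is closed. It is at least $\exp(-(\sup_\cK J_A+o(1))/\eps)$ if $A$ is open.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We can move the two ends of a round by adding one affine function of time to all its paths. This changes the controls in $L^2$ by at most a constant times the displacement. So $\sqrt J$ and $\sqrt U$ are Lipschitz. Gronwall's inequality gives $\|x(\tau)-\phi_\tau x(0)\|\le2e^{L\tau}\sqrt{\tau I(x)}$, and averaging over the learners gives the lower bound.

(b) By Assumption \ref{a:diss}, $\frac{d}{dt}\|x\|^2\le-\alpha\|x\|^2+2\beta+\|u\|^2/\alpha$. Hence the convex function $(\|x\|^2-2\beta/\alpha)_+$ rises by at most $4I(x)/\alpha$ along a path. Apply Jensen's inequality at each average.

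(c) On $\cK$ we have $F(\phi_\tau y)\le F(y)-2c'$ with $c'>0$. By (a), $F(y')-F(y)\le-c'+CJ(y,y')$ for $y,y'\in\cK$. Sum over the rounds.

(d) Write the noise of each learner in each round as the increments of $\sqrt{2\eps}\,Z$ over time steps $\gamma$, with independent Brownian motions $Z$ on $[0,2\tau]$. Let $\tw_0\to y_0$. Compare with the chain started at $y_0$ in which the learners solve $dx=-\nabla F(x)dt+\sqrt{2\eps}\,dZ$ for time $\tau$ between averages.

Suppose that each $\sqrt{2\eps}\,Z$ is bounded by $R$ and oscillates by at most $\eta$ on intervals of length $\gamma+|\gamma K-\tau|$. Then Gronwall's inequality bounds the distance between the two chains over $m$ rounds by $C\eta+o(1)$. For small $\gamma$ the supposition fails with probability at most $e^{-cR^2/\eps}$, and $R$ and $\eta$ are arbitrary. So the chains are exponentially equivalent and obey the same large deviations principle \citep[Theorem 4.2.13]{dz}.

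The second chain is a continuous function of the paths $\sqrt{2\eps}\,Z$. By Schilder's theorem and the contraction principle \citep[Theorems 5.2.3 and 4.2.1]{dz}, it obeys this principle with speed $1/\eps$ and good rate function $\sum_{n<m}J(y_n,y_{n+1})$. This holds along every convergent sequence of starting points, which gives uniformity on $\cK$.
\end{proof}

For small $\gamma$, Assumptions 1--3 give $\mathbb E\|w^j_{k+1}\|^2\le(1-\alpha\gamma)\mathbb E\|w^j_k\|^2+C\gamma$. Averaging does not increase the second moment, so
\begin{equation}\label{eq:mom}
\sup_n\mathbb E\|\tw_n\|^2\le C
\end{equation}
with $C$ independent of $\gamma$.

\begin{proof}[Proof of (i)]
Write $V=V(\cD)$. For the lower bound on $T$ we may assume $V>4\eta>0$. By (a) and (b), $\cK=\{U(a,\cdot)\le V-\eta\}$ is a compact subset of $\cD$, and $a$ is its only critical point. Choose an open ball $\cN$ around $a$ on whose closure $U(a,\cdot)\le\eta$. By the triangle inequality for $U$, going from $\overline\cN$ to the closure of $\cK^c$ costs at least $V-2\eta$. By (c), for some $m$ it costs at least $V$ to be in $\cK\setminus\cN$ at all times $1,\dots,m$. So by (d), an excursion from $\cN$ leaves $\cK$ before returning with probability at most $e^{-(V-3\eta)/\eps}$. A union bound gives $\Pr(T\le e^{(V-4\eta)/\eps})\to0$.

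For the upper bound, note that every point outside $\cD$ is a limit of points outside $\overline\cD$. From each $y\in\overline\cD$ there is a plan of cost less than $V+\eta$ that ends outside $\overline\cD$. If $y\in\cB$, follow the flow until close to $a$ and then use a nearly optimal plan. If $y\notin\cB$, then $\phi_\tau y\notin\cD$ and one cheap round suffices.

Fix $R$. By continuity and compactness, a bounded number $m$ of rounds suffices for all $y\in\overline\cD$ with $\|y\|\le R$. By (d), from each such $y$ the chain exits within $m$ rounds with probability at least $e^{-(V+2\eta)/\eps}$. By \eqref{eq:mom}, with probability at least $1-2C/R^2$ the chain has norm at most $R$ at half or more of the times $0,m,\dots,(N-1)m$. Therefore
\[
\Pr(T>Nm)\le2C/R^2+\big(1-e^{-(V+2\eta)/\eps}\big)^{N/2}.
\]
Take $N=\lceil e^{(V+3\eta)/\eps}\rceil$, let $\gamma\to0$, and then let $R\to\infty$.
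\end{proof}

\begin{proof}[Proof of (ii)]
The chain is Feller and has a positive transition density. By \eqref{eq:mom} it has a unique invariant law, and these laws are tight. By (a) and (d), each weak limit is invariant under $\phi_\tau$. Since $F$ strictly decreases along nonconstant flow lines, the limit is supported on the critical points. Hence $\pi_\gamma(\cN)\to1$, where $\cN=\bigcup_p\cN_p$.

For each pair $p\ne q$ fix a plan from $p$ to $q$ of cost less than $U(p,q)+\eta$. By (a) we may assume that none of its intermediate averages is critical. Let $r$ be so small that the closed balls are disjoint and miss these averages, and that moving endpoints within the balls changes $U$ and the costs of these plans by less than $\eta$.

Let $\Pi_{pq}$ be the probability that the chain, started from $\pi_\gamma$ conditioned on $\cN_p$, makes its next visit to $\cN$ in $\cN_q$. The restriction of $\pi_\gamma$ to $\cN$ is invariant for the chain of successive visits. So the vector $(\pi_\gamma(\cN_p))_p$ is stationary for the matrix $\Pi$. For small $\gamma$ and $p\ne q$ we claim that
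\begin{equation}\label{eq:Pi}
|\eps\log\Pi_{pq}+U(p,q)|\le3\eta.
\end{equation}
The lower bound on $\Pi_{pq}$ follows from (d) and the chosen plan. For the upper bound, use (b) to choose a large closed ball $\cK$ that costs more than $U(p,q)+1$ to leave. Use (c) to choose $m$ so that being in $\cK\setminus\cN$ at times $1,\dots,m$ also costs more than this. If the next visit is in $\cN_q$, then within $m$ rounds the chain hits $\cN_q$, or leaves $\cK$, or stays in $\cK\setminus\cN$ throughout. Applying (d) to these three events proves \eqref{eq:Pi}.

By the Markov chain tree theorem \citep[Chapter 6, Lemma 3.1]{fw}, $\pi_\gamma(\cN_p)$ is proportional to the sum, over trees directed towards $p$, of the product of $\Pi$ along the edges. Combining this with \eqref{eq:Pi} and $\pi_\gamma(\cN)\to1$ proves (ii), since $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of (iii)]
If $P=1$, a plan is a single path, so $U(p,\cdot)=W(p,\cdot)$. The barrier is $H$ by \eqref{eq:W}. By \eqref{eq:rev}, $W(p,q)-W(q,p)=F(q)-F(p)$. Reversing the branch from $q$ to the root of a tree directed towards $p$ gives $\cT(q)\le\cT(p)+F(q)-F(p)$. Exchange $p$ and $q$ to get equality.
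\end{proof}

\subsection{Proof of Theorem \ref{t:phase}}\label{p:phase}

\begin{proof}
If all learners use the same path, we get $U(p,y)\le PW(p,y)$. By \eqref{eq:W}, $V(\tau,P)\le PH$ and $V(\cD_h)\le Ph$.

For the converse, let $p$ be a critical point and $h>0$, and let $G$ bound $\|\nabla F\|$ on $\{W(p,\cdot)<h\}$. We show that
\begin{equation}\label{eq:sym}
GQ\tau^2e^{2L\tau}\le1\quad\Longrightarrow\quad U(p,y)\ge P\min\{W(p,y),h\}\ \text{ for all }y.
\end{equation}
Take a plan from $p$ to $y$ with paths $x_j$ and controls $u_j$. Write $\bar x$ and $\bar u$ for their means, and put
\[
X^2=\frac1P\sum_j\|x_j-\bar x\|^2,\qquad Y^2=\frac1P\sum_j\|u_j-\bar u\|^2.
\]
The plan costs $\frac P4\int(\|\bar u\|^2+Y^2)$. The mean path is continuous across rounds, and Taylor's theorem gives
\[
\dot{\bar x}=-\nabla F(\bar x)+\bar u+v,\qquad\|v\|\le QX^2/2.
\]
Each round starts with $X=0$, and $\dot X\le LX+Y$. So at time $t$ into a round, $X(t)^2\le te^{2L\tau}\int_0^tY^2$. Under the hypothesis of \eqref{eq:sym}, this gives
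\begin{equation}\label{eq:spread}
\int_0^tG\|v\|\le\frac{GQ\tau^2e^{2L\tau}}4\int_0^tY^2\le\frac14\int_0^tY^2.
\end{equation}
The function $W(p,\bar x(t))$ is absolutely continuous by \eqref{eq:lip}. Over a short time $\Delta$, moving from $\bar x$ with velocity $\bar u-\nabla F(\bar x)$ costs $\Delta\|\bar u\|^2/4+o(\Delta)$. The remaining displacement is $\Delta v+o(\Delta)$, which \eqref{eq:lip} controls. Hence, for almost every $t$ with $W(p,\bar x)<h$,
\[
\frac d{dt}W(p,\bar x)\le\frac14\|\bar u\|^2+G\|v\|.
\]
Integrate until $W(p,\bar x)$ first equals $\min\{W(p,y),h\}$, and use \eqref{eq:spread} in each round. This proves \eqref{eq:sym}.

(i) Take $h$ larger than $W(p,q)$ for all critical points $p,q$. Since $W(p,y)\ge F(y)-F(p)$ and $F$ is coercive, $G$ is finite. For small $\tau$, \eqref{eq:sym} gives $V(\tau,P)=PH$ and $U(p,q)=PW(p,q)$. So $\cT$ is $P$ times its value for one learner, and Theorem \ref{t:ldp} applies.

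(ii) For $h\le H$ we have $\{W(a,\cdot)<h\}=\cD_h$. If $w\in\cD_h$, then $F$ does not increase along the segment from $w$ to $w-\nabla F(w)/L$. The segment therefore stays in $\cB$, where $F\ge F(a)$. Thus $\|\nabla F(w)\|^2\le2Lh$, and \eqref{eq:sym} applies with $G=\sqrt{2Lh}$. Finally, $V(\cB)\ge V(\cD_H)$.

(iii) The path $s+e^{Lt}(y-s)$, $t\le0$, has control of norm at most $2Le^{Lt}\|y-s\|$. Hence
\[
W(a,y)\le H+\tfrac L2\|y-s\|^2.
\]
Let $k=\lfloor P/(1+\Lambda)\rfloor$ learners wait at $a$. Send the other $n=P-k\ge\Lambda k$ to $a+\frac Pn(s-a)$, so that the average is $s$. As $\tau\to\infty$, the cost of this round tends to at most
\[
nH+\frac{\Lambda k^2}{2n}H\le\Big(P-\frac k2\Big)H.
\]

Now let $\nabla^2F(s)$ be invertible, and fix a small $r>0$. Take points of $\cB$ that tend to $s$, and follow each until it first reaches distance $r$ from $s$. The times needed tend to infinity. A limit $y\in\overline\cB$ of the points reached therefore has its whole backward orbit within distance $r$ of $s$. By the unstable manifold theorem, $\|\phi_ty-s\|\le Cre^{ct}$ for $t\le0$, with $c,C>0$ independent of $r$. Since $\|\nabla F(w)\|\ge c\|w-s\|$ near $s$, integration along the orbit gives
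\[
W(a,y)=F(y)-F(a)\le H-cr^2/2.
\]
The reflected path $2s-\phi_ty$, $t\le0$, has control $\nabla F(\phi_ty)+\nabla F(2s-\phi_ty)$. The linear terms cancel, so its norm is at most $Q\|\phi_ty-s\|^2$. Thus $W(a,2s-y)\le H+O(r^4)$.

For small $r$ we obtain $W(a,y)+W(a,2s-y)\le2H-b$ with $b>0$. Choose $\tau_1$ so that $S_{\tau_1}(a,\cdot)\le W(a,\cdot)+b/6$ at the three points $y$, $2s-y$ and $s$. Send $\lfloor P/2\rfloor$ learners to each of the first two points, and any remaining learner to $s$. The average is $s$. For $\tau\ge\tau_1$ and $P\ge2$ the cost is at most $PH-\lfloor P/2\rfloor b+Pb/6\le P(H-b/6)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:scale}}\label{p:scale}

\begin{proof}
Measure lengths in units of $\rho$, times in units of $1/\lambda$, and losses and costs in units of $\lambda\rho^2$. We may then assume $a=0$, $\lambda=\rho=1$ and $\omega=\tau^{-1/2}$. Put $\ell=1+\sqrt\tau+g\tau$. By (S1) the unit ball lies in $\cB$ and $H\ge1/2$. The segment from $0$ to $\zeta e$ meets $\partial\cB$, so $H\le\kappa^3/2$. It suffices to show that $V(\tau,P)$ is comparable to $1+P/\ell$.

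\emph{Lower bound.} Consider one path of a round, from $y$ with $\|y\|\le1/2$ to $y'$. Inside the unit ball,
\[
\frac d{dt}\frac{\|x\|^2}2\le-\|x\|^2+\|x\|\|u\|\le\frac{\|u\|^2}4.
\]
So $\frac12\min\{\|x\|,1\}^2$ rises by at most $I$, and a path that reaches the unit sphere has $I\ge3/8$. Let $f(w)=(\|w\|-1/4)_+$. If $\|y'\|\le1$, we get $f(y')-f(y)\le4I$. If $\|y'\|>1$, then (S2) and $I\ge3/8$ give
\[
\|y'\|\le\kappa+(g+\omega)\tau+2\sqrt{\tau I}\le6\kappa\ell I.
\]
In both cases $f(y')-f(y)\le6\kappa\ell I$.

Stop an escaping plan at its first average of norm greater than $1/2$. Since $f$ is convex, summing over learners and rounds shows that the cost is at least $P/(24\kappa)$ divided by $\ell$. The cost is also at least $1/8$. Indeed, either a learner reaches the unit sphere and pays $3/8$, or none does and convexity of $\|\cdot\|^2/2$ gives cost at least $P/8$.

\emph{Upper bound.} If $\tau\le1$, then (S1) and (S3) at $t=\kappa$ give $g\le\kappa^2+\tau^{-1/2}$. So $\ell\le\kappa^2+3$, and $V\le PH$ suffices.

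Let $\tau>1$. Going straight from $0$ to $\kappa e$ in time $1/2$ costs at most $(2\kappa+\kappa^2)^2/8$. Continuing along the ray at speed $g+\omega$ for time $\tau/2$ costs at most $1/2$, by (S3). This reaches distance $\ell'=\kappa+(g+\omega)\tau/2\ge\ell/2$. By first waiting at $0$, we get $S_\tau(0,te)\le C_\kappa$ for all $0\le t\le\ell'$. Send $n=\lceil P\zeta/\ell'\rceil\le P$ learners to $(P\zeta/n)e$ and leave the others at $0$. The average is $\zeta e\notin\cB$, and the cost is at most $C_\kappa(1+2\kappa P/\ell)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:select}}\label{p:select}

\begin{proof}
Let $D_i$ be the $i$th summand in \eqref{eq:wells}, and call its support well $i$. Here $o(1)$ refers to $\delta\to0$. We fix a small $\eta>0$ and take $\delta$ small given $\eta$. Constants $c,C$ depend on neither.

A critical point in well $i$ solves $\nabla\psi_i=\delta\nabla F_0$. By compactness and the implicit function theorem, $\hat a_i$ is the only one with $D_i\ge\eta$. So $D(\hat a_i)=H_i+o(1)$, and $D=o(1)$ at every other critical point. We will prove, for distinct critical points $p$ and $q$, that
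\begin{align}
U(p,q)&\ge D(p)+P\big(F_0(q)-F_0(p)\big)_+-o(1),\label{eq:low}\\
U(p,a_0)&\le D(p)+o(1),\label{eq:out}\\
U(a_0,\hat a_i)&\le P\big(F_0(a_i)-F_0(a_0)\big)+o(1).\label{eq:in}
\end{align}

\emph{Step 1: climbing the background.} Every path from $y$ to $y'$ satisfies
\begin{equation}\label{eq:path}
F_0(y')-F_0(y)\le(1+\eta)I+C\delta\,\mathbf 1\big\{\min_{i\ge1}\|y-a_i\|<\eta\big\}.
\end{equation}
To see this, follow the path. Whenever it meets a well, delete the time interval up to its last visit to that well. At most $M$ intervals are deleted, and $F_0$ changes by $O(\delta)$ over each. On the rest of the path $F=F_0$, and
\[
\frac{1+\eta}4\|u\|^2-\frac d{dt}F_0(x)
=\frac\eta4\|\dot x+\nabla F_0\|^2+\frac14\|\dot x-\nabla F_0\|^2
\ge\eta\|\dot x\|\|\nabla F_0\|.
\]
This gives \eqref{eq:path} with error $C\delta$, and with no error if no well is met. Suppose that the path starts at distance at least $\eta$ from all centers and meets a well. Before doing so it crosses an annulus of width $\eta/2$ on which $\|\nabla F_0\|\ge c$. There the right side integrates to at least $c\eta^2/2$, which absorbs $C\delta$. This proves \eqref{eq:path}.

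It follows that every plan from $y$ to $y'$ of cost $A$ satisfies
\begin{equation}\label{eq:plan}
P\big(F_0(y')-F_0(y)\big)\le(1+\eta)A+C\eta.
\end{equation}
Indeed, whenever an average is within $\eta$ of a center, skip to the last average that is within $\eta$ of that center. There are at most $M$ skips, and each changes $F_0$ by $O(\eta)$. To each remaining round apply \eqref{eq:path} and the convexity of $F_0$. At most $M$ of these rounds start within $\eta$ of a center, so the errors do not accumulate.

\emph{Step 2: leaving a well.} Where $\eta\le D_i\le H_i-\eta$, the norm of $\nabla D_i$ is of order $1/\delta$, so $\|\nabla F_0\|\le\eta\|\nabla D_i\|$. Since $\dot x=-\nabla F_0+\nabla D_i+u$, in this region
\begin{equation}\label{eq:well}
-\frac d{dt}D_i(x)\le-(1-\eta)\|\nabla D_i\|^2+\|\nabla D_i\|\|u\|\le\frac{\|u\|^2}{4(1-\eta)}.
\end{equation}
Taking $u=0$ shows that the compact set $\{D_i\ge\eta\}$ is forward invariant. It has only one critical point, so it lies in the basin of $\hat a_i$.

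Take a plan from $\hat a_i$ that ends outside this set. Let $m(t)$ be the least value of $D_i$ attained by any learner up to time $t$. The superlevel sets of $D_i$ are convex, so averaging cannot lower $m$. Thus $m$ is absolutely continuous, and it first equals $\eta$ at some time $t_1$. At almost every time with $\dot m<0$, some learner has $D_i(x_j)=m$ and $\frac d{dt}D_i(x_j)=\dot m$. By \eqref{eq:well}, the cost before $t_1$ is at least $(1-\eta)(H_i-2\eta)$. In particular, the barrier of $\hat a_i$ is at least $H_i-o(1)$.

Now suppose that the plan ends at a critical point $q\ne\hat a_i$. At time $t_1$ all learners are in well $i$, where $F_0=F_0(\hat a_i)+O(\delta)$. Apply \eqref{eq:path} and convexity to the rest of the current round, and \eqref{eq:plan} to the later rounds. The cost after $t_1$ is at least
\[
\frac{P(F_0(q)-F_0(\hat a_i))_+-C\eta}{1+\eta}.
\]
Since $\eta$ is arbitrary, \eqref{eq:low} holds for $p=\hat a_i$ with $i\ge1$. For all other $p$ we have $D(p)=o(1)$, and \eqref{eq:low} follows from \eqref{eq:plan} alone.

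\emph{Step 3: matching plans.} Near well $i$ use the coordinates $z=(w-a_i)/\delta$ and $t'=t/\delta^2$. The cost of any fixed path in these coordinates converges to its cost for the objective $-\psi_i$. For that objective, following the flow from $\{\psi_i>0\}$ to the peak is free, and the reversed path costs the difference in height. Slow motion in $\{\psi_i=0\}$ is arbitrarily cheap, and this set is connected because $d\ge2$. So one learner can make either of the following moves in time $o(1)$:
\begin{itemize}
\item from a point within $O(\delta)$ of $a_i$ to $\hat a_i$, at cost $o(1)$;
\item from a critical point $p$ in well $i$ to a prescribed point outside the well and within $O(\delta)$ of it, at cost $D(p)+o(1)$.
\end{itemize}
Since $d\ge2$, a path can also be perturbed to avoid the centers between its endpoints, with an arbitrarily small change in its cost for $F_0$. For small $\delta$ the perturbed path avoids the corresponding wells.

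For \eqref{eq:in}, all learners follow the reversed flow line of $F_0$ from $a_0$ towards $a_i$, perturbed in this way. They make the first move and wait at $\hat a_i$ until the round ends.

For \eqref{eq:out}, let $p$ lie in well $i$. Fix a point $y\ne a_i$ close to $a_i$ on the forward flow line of $F_0$ from $a_i$. All learners but one wait at $p$ for a round. The last one waits, makes the second move onto this flow line, and follows it so as to reach $y$ when the round ends. The average tends to $a_i+(y-a_i)/P$, which is not a center. From there all learners follow a perturbed flow line of $F_0$ to $a_0$, at arbitrarily small cost. This proves \eqref{eq:out}. Together with Step 2, it shows that the barrier of $\hat a_i$ tends to $H_i$.

\emph{Step 4: the trees.} In a tree directed towards $q$, every other critical point has one outgoing edge, and there is a directed path from $a_0$ to $q$. Sum \eqref{eq:low} over the edges, whose number is bounded, and telescope $F_0$ along that path. This gives
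\[
\cT(q)\ge\sum_{i=1}^MH_i-D(q)+P\big(F_0(q)-F_0(a_0)\big)-o(1).
\]
For $q=\hat a_i$ this bound is attained up to $o(1)$. Direct every critical point other than $q$ and $a_0$ to $a_0$, add the edge $a_0\to q$ if $i\ne0$, and use \eqref{eq:out} and \eqref{eq:in}. Hence
\[
\cT(\hat a_i)-\cT(a_0)=P(E_i-E_0)+o(1).
\]
Any other critical point $q$ lies in some well $i$ and has $D(q)=o(1)$. For it, $\cT(q)-\cT(a_0)\ge P(F_0(a_i)-F_0(a_0))-o(1)>0$. So for small $\delta$, $\hat a_{i^*}$ is the unique minimizer of $\cT$, and Theorem \ref{t:ldp}(ii) completes the proof.
\end{proof}

\end{document}
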